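\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\newcommand{\ip}[1]{\langle #1 \rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}

\title{An Elementary Analysis of the Semidefinite Program for Structured Blockmodels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choi proved an oracle inequality and a recovery theorem for a semidefinite relaxation of the blockmodel likelihood, both valid when the average degree is bounded. The proofs rest on Grothendieck's inequality, Bernstein's inequality, and a union bound over sign vectors. We prove both theorems without any of these. The main step adds the nodes one at a time, and uses one Schur complement per node to dominate the noise by a diagonal matrix of small trace. Only means and variances are computed. The oracle inequality is obtained in expectation, with an explicit constant of order $\sqrt{K}$ for $K$ classes.
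\end{abstract}

\section{Introduction}

Maximum likelihood labeling of a stochastic blockmodel is a hard combinatorial problem. Choi \cite{choi} studied a semidefinite relaxation that allows any pattern of connection probabilities, assortative or not, and proved two main results about it. For a network with independent edges, the relaxation nearly attains the risk of the best labeling \cite[Th.~1]{choi}. For a sparse blockmodel, it identifies the type of most dyads \cite[Th.~2]{choi}. In both cases the error is at most of order $(\text{average degree})^{-1/2}$.

The difficulty is to control the noise $A-P$, the adjacency matrix minus its mean, uniformly over the feasible set. Its spectral norm is too large for this purpose in a sparse network, because of nodes of unusually high degree. The standard remedy is due to Gu\'edon and Vershynin \cite{gv}, and is the one used in \cite{choi}. Grothendieck's inequality reduces the problem to sign vectors, Bernstein's inequality handles each pair of sign vectors, and a union bound combines the exponentially many pairs.

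Here we instead construct a diagonal matrix $D$ of small trace with $\pm(A-P)\preceq D$. Given the off-diagonal entries of a matrix $M\succ0$, choose its diagonal to minimize $\tr M-\log\det M$. Then $M^{-1}$ has unit diagonal. When a node with noise vector $v$ is added, the minimum increases by at most $1+v^TM^{-1}v$, which therefore has mean $1+\E\|v\|^2$. Summing over the nodes bounds the trace. This replaces all three steps of the standard argument, and no outside result is needed beyond basic linear algebra and probability.

Section \ref{sec: formulation} recalls the program and discusses earlier work. Section \ref{sec: analysis} states the two theorems, and the appendix proves them.

\section{Problem Formulation}\label{sec: formulation}

The models, the program and the estimators in this section are those of \cite{choi}.

\subsection{Preliminary Notation}

We view $X\in\mathbb{R}^{nK\times nK}$ as an $n\times n$ array of $K\times K$ blocks $X^{(ij)}$, with entries $X^{(ij)}_{ab}$. Thus the Kronecker product $E\otimes W$ has blocks $E_{ij}W$. We write $\ip{X,Y}=\tr(X^TY)$, and use $\preceq$ for the semidefinite order and $\leq$ for the entrywise order. Unless restricted, sums over $i,j$ range over $[n]$, where $n\geq2$, and sums over $a,b$ range over $[K]$.

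\subsection{Generative Models}

\paragraph{General Model} Fix a symmetric $P\in[0,1]^{n\times n}$ with zero diagonal. The adjacency matrix $A$ is symmetric with zero diagonal, and its entries $A_{ij}\sim\operatorname{Bernoulli}(P_{ij})$, $i<j$, are independent.

\paragraph{Stochastic Blockmodel} The parameters are a distribution $\pi$ on $[K]$ and a symmetric $\theta\in[0,1]^{K\times K}$. Labels $z_1,\ldots,z_n$ are drawn independently from $\pi$. Given $z$, the network follows the general model with $P_{ij}=\theta_{z_iz_j}$ for $i\neq j$.

\subsection{Semidefinite Program}

Let $\hat\theta$ be a blockmodel parameter matrix, hence symmetric, with entries in $(0,1)$ so that the log-likelihoods
\[
F^{(ij)}_{ab}=A_{ij}\log\hat\theta_{ab}+(1-A_{ij})\log(1-\hat\theta_{ab})
\]
are finite. We write $\hat X$ for any maximizer of $\ip{F,X}$ over
\[
\mathcal{X}=\Big\{X\in\mathbb{R}^{nK\times nK}:\ X\succeq0,\ X\geq0,\ \sum_{a,b}X^{(ij)}_{ab}=1\text{ for all }i,j\Big\}.
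\]
Each block of a feasible matrix is a probability distribution on $[K]^2$. A labeling $z\in[K]^n$ gives the feasible rank-one matrix $X_z$ whose $(i,j)$ block is the point mass at $(z_i,z_j)$.

\subsection{Matrix Denoising}

For each $i\leq j$, independently given $\hat X$, draw $(a,b)$ from $\hat X^{(ij)}$ and set $\tilde P_{ij}=\tilde P_{ji}=\hat\theta_{ab}$. This is the randomized estimate of $P$. The MAP estimate $\hat P_{ij}$ is a most likely value of $\hat\theta_{ab}$ under $\hat X^{(ij)}$.

The diagonal of $\tilde P$ is left unspecified in \cite{choi}. Setting it to zero instead would only decrease the loss in Theorem \ref{th: oracle}, and would change the error in Theorem \ref{th: sbm} by at most $1/n$.

\subsection{Discussion}

\paragraph{Related Work} The simplest earlier route to these theorems that we know of is the argument of \cite{gv}, as adapted in \cite{choi}. It remains in current use; see \cite[Sec.~7.1]{privacy}. We keep several elementary steps from it: the comparison of $\hat X$ with a feasible point \cite{gv}, and the recentering of the log odds, the margin calculation and the rounding argument of \cite{choi}. For community detection, sharper conclusions have been reached by longer arguments \cite{ms,fm,fc}. In particular, Fan and Montanari \cite{fm} construct a diagonal dual witness for Erd\H{o}s--R\'enyi graphs through the non-backtracking matrix, and Fei and Chen \cite{fc} avoid Grothendieck's inequality by bounding the spectrum of a trimmed graph.

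The closest work in method is in online learning. Christiano \cite{christiano} used a log-determinant regularizer for the same kind of relaxation. Awasthi, Charikar, Lai and Risteski \cite{aclr} showed that it has regret $O(\sqrt{nKT})$ over $\mathcal{X}$ in $T$ rounds, which is the same dependence on $K$ as ours. Their analysis treats one dyad at a time, and combines a general regret theorem with an estimate of the inverse Hessian. We work in the dual and treat one node at a time, so that an exact determinant identity suffices. Chen and Zhang \cite{cz} have recently used the curvature of the log-determinant to study matrices supported on a random graph.

The log-determinant barrier and its optimality condition are standard in semidefinite programming \cite{vb}. Following a barrier as vectors are added one by one is an idea of Batson, Spielman and Srivastava \cite{bss}, applied to random vectors by Srivastava and Vershynin \cite{sv}. Iterated Schur complements of a determinantal weight appear in \cite{as}. Our contribution is the proof of Lemma \ref{le: diagonal} below, which we have not seen elsewhere. For random graphs, a bound of the same order follows from \cite{gv} by semidefinite duality.

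\section{Convergence Analysis}\label{sec: analysis}

\subsection{Preliminaries}

The expected density of the network is $\rho=\frac{1}{n(n-1)}\sum_{i,j}P_{ij}$. With $h(p)=p\log p+(1-p)\log(1-p)$, the divergence between two Bernoulli distributions is
\begin{equation}\label{eq: KL}
KL(p,\vartheta)=h(p)-p\log\frac{\vartheta}{1-\vartheta}-\log(1-\vartheta).
\end{equation}
Define the loss matrix $L$ by $L^{(ij)}_{ab}=KL(P_{ij},\hat\theta_{ab})$. The loss of $\tilde P$ and the loss of the best labeling are
\[
R=\sum_{i,j}KL(P_{ij},\tilde P_{ij}),\qquad
R^*=\min_{z\in[K]^n}\sum_{i,j}KL(P_{ij},\hat\theta_{z_iz_j})=\min_{z\in[K]^n}\ip{L,X_z}.
\]
For a $K\times K$ matrix $B$, let $\mathcal{Q}_B(a,b)=\{(a',b'):B_{a'b'}=B_{ab}\}$.

\subsection{Assumptions}

The assumptions are those of \cite{choi}, with the same numbering. In the first two, $P$ and $\hat\theta$ may vary with $n$.

\begin{assumption}\label{as: rho}
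The network follows the general model, and $\rho\geq1/n$.
\end{assumption}

\begin{assumption}\label{as: theta}
There is a constant $c$, necessarily at least $1$, such that $\rho/c\leq\hat\theta_{ab}/(1-\hat\theta_{ab})\leq c\rho$ for all $a,b$ and $n$.
\end{assumption}

\begin{assumption}\label{as: sbm}
The network follows the blockmodel $(\pi,\alpha B^*)$, where $\alpha\to0$ and $\alpha>1/n$. The distribution $\pi$ and the nonnegative rank $K$ matrix $B^*$ are fixed, and $\sum_{a,b}\pi_a\pi_bB^*_{ab}=1$.
\end{assumption}

\begin{assumption}\label{as: margin}
The program uses $\hat\theta=\hat\alpha\hat B$, where $\hat\alpha=\frac{1}{n(n-1)}\sum_{i,j}A_{ij}$. The matrix $\hat B$ is fixed, $\mathcal{Q}_{\hat B}=\mathcal{Q}_{B^*}$, and
\begin{equation}\label{eq: margin}
B^*_{ab}\log\frac{\hat B_{ab}}{\hat B_{a'b'}}-(\hat B_{ab}-\hat B_{a'b'})>0\qquad\text{whenever }(a',b')\notin\mathcal{Q}_{B^*}(a,b).
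\end{equation}
\end{assumption}

The entries of $\hat B$ are positive, as they must be for $F$ to be finite, while $B^*$ may have zeros. If $\hat\alpha\hat B$ has an entry outside $(0,1)$, the estimates may be defined arbitrarily. We will see that the probability of this tends to zero.

\subsection{Results}

Theorem \ref{th: oracle} is the oracle inequality \cite[Th.~1]{choi}, strengthened to an explicit bound in expectation.

\begin{theorem}\label{th: oracle}
Under Assumptions \ref{as: rho} and \ref{as: theta},
\begin{equation}\label{eq: oracle}
\frac{\E\max(R-R^*,0)}{n^2\rho}\leq\frac{12\sqrt K\log c+c\sqrt{2/n}}{\sqrt{n\rho}}.
\end{equation}
In particular, with constants depending only on $K$ and $c$,
\[
\frac{1}{n^2\rho}\sum_{i,j}KL(P_{ij},\tilde P_{ij})\leq\frac{1}{n^2\rho}\min_{z\in[K]^n}\sum_{i,j}KL(P_{ij},\hat\theta_{z_iz_j})+O_P\left(\frac{1}{\sqrt{n\rho}}\right).
\]
\end{theorem}

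Theorem \ref{th: sbm} is the recovery result \cite[Th.~2]{choi}.

\begin{theorem}\label{th: sbm}
Under Assumptions \ref{as: sbm} and \ref{as: margin},
\[
\frac{1}{n^2}\sum_{i,j}1\{\hat P_{ij}\neq\hat\theta_{z_iz_j}\}=O_P\left(\frac{1}{\sqrt{n\alpha}}\right),
\]
and $\tilde P$ satisfies the same bound.
\end{theorem}

\paragraph{Remark} The proof of Theorem \ref{th: oracle} needs only $\rho>0$, and the proof of Theorem \ref{th: sbm} does not use the rank of $B^*$.

\appendix

\section{Proof of Theorems \ref{th: oracle} and \ref{th: sbm}}

\subsection{Intermediate Results}

Both theorems follow from two lemmas, which are proven in Section \ref{sec: lemma proofs}. Lemma \ref{le: diagonal} dominates a random matrix by a diagonal one.

\begin{lemma}\label{le: diagonal}
Let $E$ be a random symmetric $n\times n$ matrix with zero diagonal. Suppose that the entries $E_{ij}$, $i<j$, are independent with mean zero, and that $\sum_{i<j}\E E_{ij}^2\leq nd$. Then there is a random diagonal matrix $D\geq0$ such that
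\[
\pm E\preceq D\qquad\text{and}\qquad\E\tr D\leq8n\sqrt d.
\]
\end{lemma}

In the general model we may take $E=A-P$ and $d=n\rho/2$, which gives
\begin{equation}\label{eq: D}
\pm(A-P)\preceq D\qquad\text{and}\qquad\E\tr D\leq6n\sqrt{n\rho}.
\end{equation}

Lemma \ref{le: excess} bounds the excess loss of $\hat X$ in terms of $\tr D$. It is deterministic, so it also applies when $\hat\theta$ depends on $A$.

\begin{lemma}\label{le: excess}
Let $D\geq0$ be diagonal with $\pm(A-P)\preceq D$. Suppose that for some $s>0$ and $c\geq1$,
\begin{equation}\label{eq: odds}
s/c\leq\hat\theta_{ab}/(1-\hat\theta_{ab})\leq cs\qquad\text{for all }a,b.
\end{equation}
Then $\ip{L,\hat X-X}\leq2\sqrt K(\log c)\tr D$ for every $X\in\mathcal{X}$.
\end{lemma}

We will also use the following consequence of \eqref{eq: odds}:
\begin{equation}\label{eq: small}
0\leq-\log(1-\hat\theta_{ab})=\log\Big(1+\frac{\hat\theta_{ab}}{1-\hat\theta_{ab}}\Big)\leq cs.
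\end{equation}

\subsection{Proof of Theorems \ref{th: oracle} and \ref{th: sbm}}

\begin{proof}[Proof of Theorem \ref{th: oracle}]
Condition \eqref{eq: odds} holds with $s=\rho$. By Lemma \ref{le: excess}, applied to $X_z$ for the best labeling $z$,
\begin{equation}\label{eq: split}
\max(R-R^*,0)\leq|R-\ip{L,\hat X}|+2\sqrt K(\log c)\tr D.
\end{equation}
Given $\hat X$, the loss $R$ has mean $\ip{L,\hat X}$. Its terms $KL(P_{ij},\tilde P_{ij})$, $i\leq j$, are conditionally independent, and each is counted at most twice. By \eqref{eq: KL}, \eqref{eq: odds} and \eqref{eq: small}, the $(i,j)$ term lies in an interval of length $2P_{ij}\log c+c\rho\leq c(P_{ij}+\rho)$. Its standard deviation is at most half of this length, so
\[
\Var(R\mid\hat X)\leq c^2\sum_{i\leq j}(P_{ij}+\rho)^2\leq2c^2\sum_{i\leq j}(P_{ij}+\rho)=2c^2n^2\rho.
\]
Hence $\E|R-\ip{L,\hat X}|\leq cn\sqrt{2\rho}$. Taking expectations in \eqref{eq: split} and using \eqref{eq: D} gives \eqref{eq: oracle}. The $O_P$ bound follows by Markov's inequality.
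\end{proof}

\begin{proof}[Proof of Theorem \ref{th: sbm}]
Unconditionally, each $A_{ij}$ with $i<j$ is Bernoulli with mean $\alpha$. Disjoint dyads are independent, and dyads sharing one node have covariance $O(\alpha^2)$. So $\hat\alpha/\alpha$ has mean $1$ and variance $O(1/(n^2\alpha)+1/n)$, and it tends to $1$ in probability.

If $i\neq j$ and $(z_i,z_j)=(a,b)$, then
\[
\frac{L^{(ij)}_{a'b'}-L^{(ij)}_{ab}}{\alpha}
=B^*_{ab}\log\frac{\hat B_{ab}}{\hat B_{a'b'}}
+\frac{1-\alpha B^*_{ab}}{\alpha}\log\frac{1-\hat\alpha\hat B_{ab}}{1-\hat\alpha\hat B_{a'b'}}.
\]
The right side is one of $K^4$ quantities indexed by $(a,b,a',b')$. It is zero if $(a',b')\in\mathcal{Q}_{\hat B}(a,b)$, and otherwise converges in probability to the positive number in \eqref{eq: margin}. Fix $\Delta>0$ smaller than all of these numbers, and fix $c$ with $1/c<\hat B_{ab}<c$ for all $a,b$. With probability tending to one, each quantity of the second kind exceeds $\Delta$, and \eqref{eq: odds} holds with $s=\alpha$.

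Let $\mathcal{E}_{ij}$ be the mass that $\hat X^{(ij)}$ places outside $\mathcal{Q}_{\hat B}(z_i,z_j)$, and let $D$ be given by \eqref{eq: D} conditionally on $z$. On the event just described,
\[
\alpha\Delta\sum_{i\neq j}\mathcal{E}_{ij}-nc\alpha\ \leq\ \ip{L,\hat X-X_z}\ \leq\ 2\sqrt K(\log c)\tr D.
\]
The first inequality uses \eqref{eq: small} for the $n$ diagonal blocks, and the second is Lemma \ref{le: excess}. Since $\E\rho=\alpha$, we have $\E\tr D\leq6n\,\E\sqrt{n\rho}\leq6n\sqrt{n\alpha}$. As $\mathcal{E}_{ii}\leq1$, it follows that
\[
\frac{1}{n^2}\sum_{i,j}\mathcal{E}_{ij}=O_P\left(\frac1n+\frac{1}{\sqrt{n\alpha}}\right)=O_P\left(\frac{1}{\sqrt{n\alpha}}\right).
\]
The MAP estimate equals $\hat\theta_{z_iz_j}$ whenever $\mathcal{E}_{ij}<1/2$, so it makes at most $2\sum_{i,j}\mathcal{E}_{ij}$ errors. Given $(z,A,\hat X)$, the expected number of errors of $\tilde P$ is $\sum_{i,j}\mathcal{E}_{ij}$, and Markov's inequality, applied conditionally, gives the bound for $\tilde P$.
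\end{proof}

\subsection{Proof of Lemmas \ref{le: diagonal} and \ref{le: excess}}\label{sec: lemma proofs}

\begin{proof}[Proof of Lemma \ref{le: diagonal}]
The case $d=0$ is trivial, so by scaling we may assume that $d=1$. For $M\succ0$ with eigenvalues $\lambda_i$, let
\[
\phi(M)=\tr M-\log\det M=\sum_i(\lambda_i-\log\lambda_i)\ \geq\ \tfrac12\tr M.
\]
Let $M_k$ minimize $\phi$ among the positive definite $k\times k$ matrices with off-diagonal entries $-E_{ij}$, $i,j\leq k$. Such matrices exist, since the diagonal can be taken large. The minimum is attained because $\lambda-\log\lambda\to\infty$ as $\lambda\to0$ or $\lambda\to\infty$. By strict convexity the minimizer is unique, so it is a measurable function of $(E_{ij})_{i,j\leq k}$. Setting the derivative in each diagonal entry to zero gives
\begin{equation}\label{eq: unit}
(M_k^{-1})_{ii}=1,\qquad i=1,\ldots,k.
\end{equation}

For $k<n$, let $v=-(E_{1,k+1},\ldots,E_{k,k+1})^T$ and consider
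\[
\begin{bmatrix}M_k&v\\ v^T&1+v^TM_k^{-1}v\end{bmatrix}.
\]
The Schur complement of $M_k$ in this matrix is $1$. The matrix is therefore positive definite, with the same determinant as $M_k$. It is a candidate for $M_{k+1}$, so
\[
\phi(M_{k+1})\leq\phi(M_k)+1+v^TM_k^{-1}v.
\]
The coordinates of $v$ have mean zero, and are independent of each other and of $M_k$. By \eqref{eq: unit}, $\E[v^TM_k^{-1}v]=\sum_{i\leq k}\E E_{i,k+1}^2$. Starting from $\phi(M_1)=1$ and summing over $k$,
\[
\tfrac12\E\tr M_n\leq\E\phi(M_n)\leq n+\sum_{i<j}\E E_{ij}^2\leq2n.
\]
Thus $D_1=M_n+E$ is a nonnegative diagonal matrix with $E\preceq D_1$ and $\E\tr D_1\leq4n$. Construct $D_2$ in the same way from $-E$, and take $D=D_1+D_2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le: excess}]
Let $E=A-P$ and $W_{ab}=\log\frac{\hat\theta_{ab}}{s(1-\hat\theta_{ab})}$, so that $W$ is symmetric and $|W_{ab}|\leq\log c$. By \eqref{eq: KL},
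\[
L^{(ij)}_{ab}+F^{(ij)}_{ab}=E_{ij}W_{ab}+\big[E_{ij}\log s+h(P_{ij})\big].
\]
The bracket does not depend on $(a,b)$, and each block of $\hat X-X$ sums to zero. Since $\ip{F,\hat X-X}\geq0$,
\begin{equation}\label{eq: basic}
\ip{L,\hat X-X}\leq\ip{E\otimes W,\hat X-X}.
\end{equation}
Split $W=W_+-W_-$ into its positive and negative spectral parts, and let $U=W_++W_-$. Then $U_{ab}^2\leq(U^2)_{aa}=(W^2)_{aa}\leq K\log^2c$, and
\[
D\otimes U\mp E\otimes W=(D\mp E)\otimes W_++(D\pm E)\otimes W_-\succeq0.
\]
Any $Y\in\mathcal{X}$ is positive semidefinite and its blocks are probability distributions, so
\[
|\ip{E\otimes W,Y}|\leq\ip{D\otimes U,Y}=\sum_iD_{ii}\ip{U,Y^{(ii)}}\leq\sqrt K(\log c)\tr D.
\]
Applying this to $Y=\hat X$ and $Y=X$ in \eqref{eq: basic} proves the lemma.
\end{proof}

\paragraph{Remark} The intermediate result \cite[Lemma 2]{choi} has an exponentially small failure probability. Neither theorem needs this, but it can be recovered as follows. Under Assumptions \ref{as: rho} and \ref{as: theta} with $c>1$, let $Z$ be the maximum of $\ip{E\otimes W,Y-X}$ over $X,Y\in\mathcal{X}$. We have shown that $Z$ bounds the excess loss in \eqref{eq: basic}, and that $\E Z\leq12\sqrt K(\log c)\,n\sqrt{n\rho}$.

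Changing one dyad changes $Z$ by at most $\beta=4\log c$. Revealing the dyads in turn therefore gives a martingale with increments $(A_{ij}-P_{ij})\delta_{ij}$, where $\delta_{ij}$ depends only on earlier dyads and $|\delta_{ij}|\leq\beta$. Its conditional variances sum to at most $V=\beta^2n^2\rho/2$. Freedman's inequality \cite{freedman} states that a martingale with increments bounded by $\beta$ in absolute value, and total conditional variance at most $V$, exceeds its initial value by $t$ with probability at most $\exp(-t^2/(2V+2\beta t))$. Taking $t=\beta n\sqrt{n\rho}\leq\beta n^2\rho$ gives
\[
\mathbb{P}\left(\max_{X\in\mathcal{X}}\frac{\ip{L,\hat X-X}}{n^2\rho}>\frac{(12\sqrt K+4)\log c}{\sqrt{n\rho}}\right)\leq e^{-n/3}.
\]

\end{document}
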